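# The Optimal Convergence Rate of the Projected Consensus Algorithm Over All Choices of Weights

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines, to leading order, how fast the projected consensus algorithm can be made by choosing its weights. Suppose that the communication graph $G$ is time-invariant, strongly connected and aperiodic, and that the constraint sets intersect with linear regularity constant $\kappa$. We prove that the smallest worst-case time constant over all nonnegative weights, even weights chosen centrally with full knowledge of the problem, is $(1+o(1))\kappa^2\Lambda(G)$ as $\kappa\to\infty$. Here $\Lambda(G)$ is a geometric parameter of the graph, at most half the square of its diameter $D$. The optimum is attained by a local minimax rule that needs no self-loops and no knowledge of the network, and adds one scalar to each message. On undirected graphs the scalar is unnecessary, and relative error $\varepsilon$ is reached in $O(\kappa^2D^2\log(1/\varepsilon))$ iterations for every $\kappa\ge1$, whatever the dimension and the number $m$ of agents. In contrast, for $\kappa\ge2$, weights prescribed in advance have worst-case time constant $\Omega(\kappa^2m)$ on every graph.**

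***Index Terms*—Constrained consensus, convergence rate, state-dependent weights, convex feasibility.**

## I. Introduction

Many computations in multi-agent networks, including averaging [1], rendezvous [2] and the solution of linear equations [3], are carried out by repeatedly mixing the states of neighboring agents. Their speed depends on the mixing weights, so it is natural to ask which weights are best.

This paper treats that question for constrained consensus, in which $m$ agents, each knowing one closed convex set, must agree on a point of the intersection. In the projected consensus algorithm of Nedić *et al.* [4], every agent projects a weighted average of its neighbors' states onto its own set. Nedić and Liu [5] proved linear convergence when the sets have a regularity constant $\kappa$ and all vertices have self-loops. Their time constant is of order $\kappa^2p/(\pi_{\min}\beta^2)$. Here $p$ is the depth of a spanning tree, $\beta$ is a lower bound on the weights, and $\pi_{\min}\le1/m$ is a lower bound on the influence of an agent. Takahashi and Kawashima [6] showed that on a fixed graph aperiodicity can replace the self-loops. Their Lyapunov function is the largest distance from an agent to a feasible point. They left open the convergence rate, its relation to the weights, and milder conditions for switching graphs.

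The Lyapunov function of [6] does not contain the weights. An agent may therefore choose new weights at every step, and we let it choose those that maximize its guaranteed progress. The objective of this paper is to show that the resulting *minimax weights* are asymptotically optimal. For a fixed strongly connected aperiodic graph of diameter $D$, and sets with regularity constant $\kappa$, we prove the following.

1. On an undirected graph, minimax weights have time constant at most $82\kappa^2D^2$. Even without regularity, the constraint violation of every agent is $O(D/\sqrt{k})$ at time $k$.
2. On a directed graph, minimax weights with one extra scalar per message have time constant at most $(1+o(1))\kappa^2\Lambda(G)$ as $\kappa\to\infty$, where $\Lambda(G)\le D^2/2$ is defined in Section III. On undirected graphs this holds without the scalar.
3. For $\kappa\ge2$, no choice of weights has worst-case time constant below $(\kappa^2-3)\Lambda(G)$. If the weights are prescribed in advance, the worst-case time constant is at least $m(\kappa^2-2)/8$.

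Thus the factor $m$ in the bound of [5] cannot be removed by any advance design of the weights, but a local feedback rule removes it. On undirected graphs of logarithmic diameter, the dependence on the network size drops from at least $m$ to at most $\log^2m$. We also obtain a polynomial bound for the rule with the extra scalar on uniformly connected switching directed graphs.

Several ingredients have precedents. Without constraints, the minimax step moves an agent to the center of the smallest ball containing its neighbors' states, as in the rendezvous algorithm of Ando *et al.* [2]. Amir *et al.* [7] proved that the asynchronous scalar version reaches consensus on undirected graphs in $O(D^2\log(1/\varepsilon))$ sweeps. This is the closest earlier rate known to us, and its proof uses the order of the real line. For vectors the center map is not even Lipschitz continuous [8]. Contraction bounds for it are given in [9] for networks in which any two agents have a common in-neighbor. State-dependent gossip is studied by Verma *et al.* [10], who list useful rates for state-dependent averaging as an open problem. Our extra scalar combines optimal averaging of quadratic lower bounds [11] with the propagation of a monotone value, as in constraints consensus [12]. Our key estimate for undirected graphs is a discrete analogue of Bernstein's method for gradient bounds in parabolic equations.

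## II. Projected Consensus Algorithm With Minimax Weights

Let $X_1,\dots,X_m\subseteq\mathbb R^n$, $m\ge2$, be closed convex sets. Throughout, $X=\bigcap_iX_i$ is assumed to be nonempty. We write $\|\cdot\|$ for the Euclidean norm and $P_Y$ for the projection onto $Y$. The communication graph is $G=(V,E)$ with $V=\{1,\dots,m\}$. Agent $i$ receives messages from $N_i=\{j\mid(j,i)\in E\}$, which may or may not contain $i$. We call $G$ undirected if $(j,i)\in E$ implies $(i,j)\in E$. Starting from $x^i(0)\in X_i$, the algorithm is

$$
x^i(k+1)=P_{X_i}\Big[\sum_{j\in N_i}a^i_j(k)\,x^j(k)\Big].\tag{1}
$$

The weights are *admissible* if $a^i_j(k)\ge0$ and $\sum_{j\in N_i}a^i_j(k)=1$.

*Assumption 1:* $G$ is strongly connected and aperiodic.

Let $d_G(i,j)$ be the length of a shortest directed path from $i$ to $j$, and let $D=\max_{i,j}d_G(i,j)$. Under Assumption 1 there is a least positive integer $r$ such that every ordered pair of vertices is joined by a walk of length exactly $r$ [6, Lemma 1]. The same is then true of every larger length. If all vertices have self-loops, then $r=D$. The main result of [6] reads as follows.

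*Theorem 1 (See [6]):* Under Assumption 1, if the weights are admissible, constant in time and positive on all edges, then the states converge to a common point of $X$.

We measure the error by

$$
R(k)=\min_{z\in X}\max_i\|x^i(k)-z\|.
$$

Balls are convex and projections are nonexpansive. Hence, for any admissible weights, a ball centered in $X$ that contains all states at one time contains them at all later times (cf. [6, Lemma 3]). It follows that $R(k)$ is nonincreasing. It also follows that if $R(k)\to0$, then the states converge to a common $x^*\in X$, with $\|x^i(k)-x^*\|\le2R(k)$.

For linear rates we use the regularity condition of [5].

*Assumption 2:* There are a constant $\kappa\ge1$ and a closed ball $\mathcal B$, centered in $X$ and containing the initial states, such that

$$
\operatorname{dist}(y,X)\le\kappa\max_i\operatorname{dist}(y,X_i)\quad\text{for all }y\in\mathcal B.
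$$

The *time constant* of a run is the infimum of the $\tau>0$ for which $R(k)^2=O(\exp(-k/\tau))$. A *weight rule* is any way of selecting admissible weights. It may use all the sets and all the states. Its *worst-case time constant* is the supremum over all dimensions, sets and initial states satisfying Assumption 2 with the given $\kappa$. The infimum of this quantity over all weight rules is denoted by $\tau^*(G,\kappa)$.

We study two updates. The *plain minimax rule* is

$$
x^i(k+1)=\arg\min_{y\in X_i}\max_{j\in N_i}\|y-x^j(k)\|^2.\tag{2}
$$

In the *offset minimax rule*, agent $i$ also transmits a scalar $g_i(k)$, with $g_i(0)=0$. It sets

$$
g_i(k+1)=\min_{y\in X_i}\max_{j\in N_i}\big\{\|y-x^j(k)\|^2+g_j(k)\big\}\tag{3}
$$

and takes the minimizer as $x^i(k+1)$. The next lemma shows that both updates are instances of (1).

*Lemma 1:* Let $Y$ be nonempty, closed and convex. Given finitely many points $x^j$ and numbers $g_j$, let $y^*$ minimize $\varphi(y)=\max_j\{\|y-x^j\|^2+g_j\}$ over $Y$. Then there is a probability vector $(a_j)$, supported on the indices attaining the maximum at $y^*$, such that $y^*=P_Y[\sum_ja_jx^j]$ and

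$$
\|y-y^*\|^2+\varphi(y^*)\le\sum_ja_j\big(\|y-x^j\|^2+g_j\big)\quad\text{for all }y\in Y.\tag{4}
$$

*Proof:* The function $\varphi$ is finite and strongly convex, so $y^*$ exists and is unique. Its subdifferential at $y^*$ is the convex hull of the vectors $2(y^*-x^j)$ over the maximizing indices. The optimality condition therefore gives a probability vector on these indices such that $w=\sum_ja_jx^j$ satisfies $\langle y-y^*,y^*-w\rangle\ge0$ for all $y\in Y$. This says that $y^*=P_Y[w]$. The right side of (4) equals $\varphi(y^*)+\|y-y^*\|^2+2\langle y-y^*,y^*-w\rangle$, which proves (4). ■

Solving (2) or (3) generally costs more than one projection. Section V gives a variant with one projection per step.

## III. Convergence Analysis

### A. The Graph Parameter

A *configuration* $y=(y^1,\dots,y^m)$ assigns a point of a Euclidean space to each vertex. Let $\operatorname{rad}(y)$ be the radius of its smallest enclosing ball, and let

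$$
\operatorname{cyc}(y)=\max_C\frac1{|C|}\sum_{(j,i)\in C}\|y^i-y^j\|^2,
$$

where $C$ ranges over the directed cycles of $G$. A closed walk splits into cycles, so the mean squared edge length along any closed walk is at most $\operatorname{cyc}(y)$. For strongly connected $G$, define

$$
\Lambda=\Lambda(G)=\max_{y\text{ nonconstant}}\frac{\operatorname{rad}(y)^2}{\operatorname{cyc}(y)}.
$$

The maximum exists, because we may restrict to the compact set of configurations in $\mathbb R^m$ with $y^1=0$ and $\operatorname{rad}(y)=1$, on which $\operatorname{cyc}$ is continuous and positive.

Self-loops do not affect $\Lambda$. If $G$ is undirected, every edge other than a self-loop lies on a cycle of length two. In that case $\sqrt\Lambda$ is the largest radius of a drawing of $G$, in any dimension, whose edges have length at most one.

*Lemma 2:* Let $G$ be strongly connected.

1) $D/4\le\Lambda\le D^2/2$. If $G$ is undirected, then $\Lambda\ge D^2/4$.
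2) Let Assumption 2 hold and let $y^i\in X_i\cap\mathcal B$ for all $i$. Then the center $\bar y$ of the smallest enclosing ball is a convex combination of the $y^i$, and $\operatorname{dist}(\bar y,X)\le\kappa\sqrt{\Lambda\operatorname{cyc}(y)}$.

*Proof:* Let $y$ be any configuration. Lemma 1, with no constraint and $g_j=0$, gives a probability vector $p$ such that

$$
\bar y=\sum_ip_iy^i,\qquad\|y^i-\bar y\|=\operatorname{rad}(y)\ \text{ whenever }p_i>0.\tag{5}
$$

In the setting of part 2), $\bar y\in\mathcal B$ and $\operatorname{dist}(\bar y,X_i)\le\operatorname{rad}(y)\le\sqrt{\Lambda\operatorname{cyc}(y)}$ for all $i$. Assumption 2 gives the claim.

For part 1), join $i\ne j$ by shortest paths in both directions, of lengths $\ell_1,\ell_2\le D$. By the Cauchy–Schwarz inequality,

$$
(1/\ell_1+1/\ell_2)\|y^i-y^j\|^2\le(\ell_1+\ell_2)\operatorname{cyc}(y).
$$

Thus $\|y^i-y^j\|^2\le D^2\operatorname{cyc}(y)$. By (5), $\operatorname{rad}(y)^2=\frac12\sum_{i,j}p_ip_j\|y^i-y^j\|^2$, so $\Lambda\le D^2/2$.

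For the lower bounds, choose $l$ with $\max_id_G(l,i)=D$ and put $y^i=d_G(l,i)\in\mathbb R$. Then $\operatorname{rad}(y)=D/2$. The increment $t$ along any edge lies in $[-D,1]$, so $t^2\le D-(D-1)t$. Increments sum to zero around a cycle, whence $\operatorname{cyc}(y)\le D$. If $G$ is undirected, then $|t|\le1$ and $\operatorname{cyc}(y)\le1$. ■

We will use the following elementary fact. If $\Gamma(k)\ge0$ is nonincreasing and $(1+1/M)\Gamma(k+T)\le\Gamma(k)$ for all $k$, where $M>0$, then

$$
\Gamma(k)\le\Big(1-\frac1{M+1}\Big)^{\lfloor k/T\rfloor}\Gamma(0)\le\exp\Big(1-\frac{k}{T(M+1)}\Big)\Gamma(0).\tag{6}
$$

### B. Undirected Graphs

In this subsection $G$ is undirected, Assumption 1 holds, and the states follow (2). For $k\ge1$, put

$$
u_i(k)=\max_{j\in N_i}\|x^i(k)-x^j(k-1)\|^2,\qquad L(k)=\max_i\sqrt{u_i(k)},
$$

and set $u_i(0)=0$. The central observation is that the Lyapunov function of [6] remains monotone when a term growing with time is added to it.

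*Lemma 3:* For every $z\in X$, the quantity

$$
\max_i\big\{\|x^i(k)-z\|^2+k\,u_i(k)\big\}
$$

is nonincreasing in $k$. In particular,

$$
\operatorname{dist}(x^i(k),X)^2+k\,u_i(k)\le R(0)^2\quad\text{for all }i\text{ and }k.\tag{7}
$$

*Proof:* By (4), every $y\in X_i$ satisfies

$$
\|x^i(k+1)-y\|^2+u_i(k+1)\le\sum_{j\in N_i}a^i_j(k)\|x^j(k)-y\|^2.\tag{8}
$$

For $k\ge1$, take $y=x^i(k-1)$. If $j\in N_i$, then $i\in N_j$, so $\|x^j(k)-x^i(k-1)\|^2\le u_j(k)$. Hence

$$
u_i(k+1)\le\sum_{j\in N_i}a^i_j(k)\,u_j(k).
$$

Adding $k$ times this inequality to (8) with $y=z$, we obtain

$$
\|x^i(k+1)-z\|^2+(k+1)u_i(k+1)\le\sum_{j\in N_i}a^i_j(k)\big(\|x^j(k)-z\|^2+k\,u_j(k)\big).
$$

For $k=0$ this is (8) itself. Monotonicity follows, and (7) is obtained by choosing $z$ to attain $R(0)$. ■

The next lemma passes from edges to the whole network. Set $\Delta=2D+1$ and $K=\kappa\sqrt\Lambda+\Delta$.

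*Lemma 4:* For all $k\ge1$, all $i,j$ and $l\in\{k-1,k\}$,

$$
\operatorname{dist}(x^i(k),X_j)\le DL(k),\qquad\|x^i(k)-x^j(l)\|\le\Delta L(k).
$$

Under Assumption 2 we also have $R(k)\le KL(k)$.

*Proof:* Given a walk $i=i_0,i_1,\dots,i_\ell=j$, consider the points $x^{i_0}(k),x^{i_1}(k-1),x^{i_2}(k),\dots$. Consecutive points are within $L(k)$ of each other. The last point is $x^j(k)$ if $\ell$ is even and $x^j(k-1)$ if $\ell$ is odd. Both lie in $X_j$, so a shortest walk gives the first bound.

Some edge $(v,w)$, possibly a self-loop, has $d_G(i,v)=d_G(i,w)$, since otherwise all cycles would have even length. Hence there are walks from $i$ to $j$ of lengths $d_G(i,v)+d_G(v,j)$ and $d_G(i,v)+1+d_G(v,j)$. These lengths have opposite parities and are at most $\Delta$, which gives the second bound.

Finally, let $y^i=(x^i(k)+x^i(k-1))/2\in X_i\cap\mathcal B$. On each edge,

$$
2\|y^i-y^j\|\le\|x^i(k)-x^j(k-1)\|+\|x^j(k)-x^i(k-1)\|\le2L(k).
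$$

By Lemma 2, $\operatorname{dist}(\bar y,X)\le\kappa\sqrt\Lambda\,L(k)$, and $\bar y$ is a convex combination of states at times $k-1$ and $k$. The second bound gives $\|x^i(k)-\bar y\|\le\Delta L(k)$ for all $i$. Taking $z=P_X[\bar y]$ yields $R(k)\le KL(k)$. ■

*Theorem 2:* Let $G$ be undirected and satisfy Assumption 1. Under the plain minimax rule (2), the states converge to a common point of $X$, and for all $k\ge1$ and all $i,j$,

$$
\operatorname{dist}(x^i(k),X_j)\le\frac{DR(0)}{\sqrt k},\qquad\|x^i(k)-x^j(k)\|\le\frac{(2D+1)R(0)}{\sqrt k}.\tag{9}
$$

If Assumption 2 also holds, then $R(k)^2\le\exp(1-k/\tau_0)R(0)^2$, where

$$
\tau_0=\big(K+\sqrt{2\Delta K}\big)^2+1.
$$

Moreover, $\tau_0\le82\kappa^2D^2$, and $\tau_0=(1+O(\kappa^{-1/2}))\kappa^2\Lambda$ with an absolute implied constant.

*Proof:* By (7), $L(k)\le R(0)/\sqrt k$, so Lemma 4 gives (9). The states are bounded. By (9), along a subsequence they all tend to one point of $X$. Hence $R(k)\to0$.

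Now let Assumption 2 hold. Put $S_0=K\sqrt{2\Delta K}$, $T=\lceil2\Delta K+S_0\rceil$ and $S=T-2\Delta K\in[S_0,S_0+1)$. Write $L=L(T)$ and choose $i$ with $u_i(T)=L^2$. Lemma 4 gives $\operatorname{dist}(x^i(T),X)\ge R(T)-\Delta L$ and $R(T)\le KL$. Therefore

$$
\operatorname{dist}(x^i(T),X)^2\ge R(T)^2-2\Delta LR(T)\ge R(T)^2-2\Delta KL^2.
$$

The first inequality also holds when $R(T)<\Delta L$, because its right side is then nonpositive. Substituting in (7),

$$
R(0)^2\ge R(T)^2+SL^2\ge(1+S/K^2)R(T)^2.
$$

Rule (2) has no memory and the states stay in $\mathcal B$, so the same estimate holds from any starting time. We apply (6) with $M=K^2/S$. Since $2\Delta K^3=S_0^2$,

$$
T(M+1)=K^2+S_0^2/S+2\Delta K+S\le K^2+2S_0+2\Delta K+1=\tau_0.
$$

The bound $\tau_0\le82\kappa^2D^2$ follows from $\Delta\le K\le(3+1/\sqrt2)\kappa D$. The asymptotic formula follows from $1\le\Delta\le3D\le6\sqrt\Lambda$. ■

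With $X_i=\mathbb R^n$ and $\kappa=1$, Theorem 2 shows that the synchronous smallest-ball dynamics on such a graph reaches consensus with time constant $O(D^2)$ in every dimension.

### C. Directed Graphs

On a directed graph the plain rule can be exponentially slow. Take $m\ge3$, $N_1=\{m\}$ and $N_i=\{i-1,m\}$ for $i\ge2$. Let $X_1=\{0\}$, and let $X_i=\mathbb R$ and $x^i(0)=1$ for $i\ge2$. Then (2) gives each agent $i\ge2$ the weights $1/2,1/2$. Thus $x^m(k)$ is the probability that a walk from $m$, moving to a random in-neighbor, avoids vertex $1$ for $k$ steps. Reaching vertex $1$ requires $m-1$ specified moves in a row, so $x^m(k)\ge1-k2^{1-m}$.

The offsets remove this obstacle. From now on Assumption 1 holds and the states follow (3). Define

$$
\gamma(k)=\min_ig_i(k),\qquad F(k)=\min_{z\in X}\max_i\big\{\|x^i(k)-z\|^2+g_i(k)\big\},
$$

and $\Gamma(k)=F(k)-\gamma(k)$. Clearly $R(k)^2\le\Gamma(k)$, with equality at $k=0$. Directly from (3),

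$$
\|x^i(k+1)-x^j(k)\|^2\le g_i(k+1)-g_j(k)\quad\text{for }j\in N_i.\tag{10}
$$

*Lemma 5:* The sequence $\gamma$ is nondecreasing, and $F$ and $\Gamma$ are nonincreasing. For $l\ge k$,

$$
\gamma(l)-\gamma(k)\le\Gamma(k)-\Gamma(l).\tag{11}
$$

For $l\ge k+r$ and all $i,j$,

$$
\|x^i(l)-x^j(k)\|^2\le(l-k)\big(g_i(l)-g_j(k)\big).\tag{12}
$$

In particular, $\gamma(k)\le g_j(k)\le\gamma(k+r)$.

*Proof:* The monotonicity of $\gamma$ follows from (10), and that of $F$ from (4) with $y=z\in X$. Together they give the monotonicity of $\Gamma$ and (11). For (12), sum (10) along a walk of length $l-k$ from $j$ to $i$ and apply the Cauchy–Schwarz inequality. The last claim holds because the left side of (12) is nonnegative. ■

We next show that the offsets can grow slowly only when the error is small.

*Lemma 6:* Let Assumption 2 hold, let $T\ge r$ be an integer, and put

$$
M=\Big(\kappa\sqrt{\Lambda/T}\,\big(1+2\sqrt{r/T}\big)+\sqrt{T+r}\Big)^2.
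$$

Then $(1+1/M)\Gamma(k+T+2r)\le\Gamma(k)$ for all $k$.

*Proof:* The argument does not use $g_i(0)=0$, so we may take $k=0$. Let $\delta=\gamma(T+2r)-\gamma(0)$. By Lemma 5, all $g_i(t)$ with $0\le t\le T+r$ lie in $[\gamma(0),\gamma(0)+\delta]$. Define

$$
y^i=\frac1T\sum_{t=0}^{T-1}x^i(t),\qquad q^i=\frac{x^i(T)-x^i(0)}T,\qquad q=\frac{x^1(T-r)-x^1(r)}T.
$$

Then $y^i\in X_i\cap\mathcal B$. Applying (12) to $x^i(T)-x^1(T-r)$ and to $x^1(r)-x^i(0)$ gives

$$
\|q^i-q\|\le2\sqrt{r\delta}/T.\tag{13}
$$

Fix a cycle $C$. Sum (10) over its edges and over $t=0,\dots,T-1$. The right side telescopes to the sum of $g_i(T)-g_i(0)$ over the vertices of $C$, which is at most $|C|\delta$. The time average of $x^i(t+1)-x^j(t)$ is $y^i-y^j+q^i$. Hence, by convexity,

$$
\frac1{|C|}\sum_{(j,i)\in C}\|y^i-y^j+q^i\|^2\le\frac\delta T.\tag{14}
$$

The vectors $y^i-y^j$ sum to zero around $C$, so

$$
\sum_{(j,i)\in C}\|y^i-y^j\|^2\le\sum_{(j,i)\in C}\|y^i-y^j+q\|^2.
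$$

Combining this with (13), (14) and Minkowski's inequality, and maximizing over $C$, we get

$$
\sqrt{\operatorname{cyc}(y)}\le\sqrt{\delta/T}\,\big(1+2\sqrt{r/T}\big).
$$

By Lemma 2, the point $z=P_X[\bar y]$ satisfies $\|\bar y-z\|\le\kappa\sqrt{\Lambda\operatorname{cyc}(y)}$. Also, $\bar y$ is a convex combination of states at times $0,\dots,T-1$, so (12) gives $\|x^i(T+r)-\bar y\|\le\sqrt{(T+r)\delta}$. Thus $\|x^i(T+r)-z\|^2\le M\delta$ for every $i$, and

$$
F(T+2r)\le F(T+r)\le M\delta+\gamma(T+2r).
$$

By (11), $\Gamma(T+2r)\le M\delta\le M(\Gamma(0)-\Gamma(T+2r))$, which is the claim. ■

*Theorem 3:* Let Assumption 1 hold. Under the offset minimax rule (3), the states converge to a common point of $X$. If Assumption 2 also holds, then $R(k)^2\le\exp(1-k/\tau_1)R(0)^2$, where

$$
\tau_1=\big(Q+10\,Q^{2/3}r^{1/3}+5r\big)^2,\qquad Q=\kappa\sqrt\Lambda.
$$

In particular, $\tau_1=O(\kappa^2\Lambda+r^2)$ with an absolute implied constant, and $\tau_1=(1+o(1))\kappa^2\Lambda$ as $\kappa\to\infty$ with $G$ fixed.

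*Proof:* We have $\gamma(k)\le F(0)$, so by Lemma 5 all offsets converge to the same finite limit. By (12), $x^i(k+r)-x^1(k)\to0$ for all $i$. Along a subsequence, therefore, all states tend to one point, which lies in every $X_i$. Hence $R(k)\to0$.

Under Assumption 2, use Lemma 6 with $T=sr$ for an integer $s\ge1$. By (6), the asserted decay holds with $\tau=(T+2r)(M+1)$ in place of $\tau_1$. We have

$$
\begin{aligned}
\sqrt\tau&\le Q\sqrt{1+2/s}\,\big(1+2/\sqrt s\big)+r\sqrt{(s+1)(s+2)}+\sqrt{(s+2)r}\\
&\le Q+5Q/\sqrt s+5rs.
\end{aligned}
$$

The choice $s=\lceil(Q/r)^{2/3}\rceil$ gives $\tau\le\tau_1$. ■

In the example at the start of this subsection, $\kappa=1$ and $r\le m$, so $\tau_1=O(m^2)$.

The offset rule also tolerates switching, with no requirement on how long a topology lasts.

*Theorem 4:* Let (3) be run on graphs $(V,E(k))$ in which every vertex has an in-neighbor. Suppose there is an integer $r\ge1$ such that, for all $k,i,j$, some sequence $j=i_0,\dots,i_r=i$ has $(i_t,i_{t+1})\in E(k+t)$ for $0\le t<r$. Then the states converge to a common point of $X$. Under Assumption 2,

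$$
R(k)^2\le\exp\Big(1-\frac k{2(\kappa+1)^2r^2+2r}\Big)R(0)^2.
$$

*Proof:* Lemma 5 remains valid, and convergence follows as in Theorem 3. Let $\delta=\gamma(k+2r)-\gamma(k)$. By (12), $\|x^i(k+r)-x^1(k)\|\le\sqrt{r\delta}$ for all $i$. Assumption 2 then gives $\operatorname{dist}(x^1(k),X)\le\kappa\sqrt{r\delta}$. With $z=P_X[x^1(k)]$, the last step in the proof of Lemma 6 yields $\Gamma(k+2r)\le(\kappa+1)^2r\delta$. Now apply (11) and (6). ■

For instance, if all self-loops are present and the union of any $W$ consecutive graphs is strongly connected, one can take $r=W(m-1)$.

## IV. Optimality of the Minimax Weights

Nearly parallel lines are the classical slow example for projection methods. We arrange such lines according to a configuration on the graph.

*Lemma 7:* Let $\kappa\ge2$, and let $y$ be a configuration whose smallest enclosing ball is the unit ball about the origin. Put

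$$
v^i=\Big(\sqrt{1-\|y^i\|^2/\kappa^2},\ y^i/\kappa\Big),\qquad X_i=\mathbb Rv^i,\qquad x^i(0)=v^i.
$$

Then $X=\{0\}$, $R(0)=1$, Assumption 2 holds with this $\kappa$, and

$$
\langle v^i,v^j\rangle\ge\exp\Big(-\frac{\|y^i-y^j\|^2}{2(\kappa^2-3)}\Big).\tag{15}
$$

Moreover, for any admissible weights,

$$
\|x^i(k)\|=\mathbb E\prod_{t=0}^{k-1}\langle v^{i_{t+1}},v^{i_t}\rangle,\tag{16}
$$

where $i_k=i$ and, going backward in time, $i_t=j$ is drawn with probability $a^{i_{t+1}}_j(t)$.

*Proof:* Take $p$ as in (5). The matrix $\sum_ip_iv^i(v^i)^{\mathrm T}$ is block diagonal. Its first block is the scalar $1-\kappa^{-2}$, and its second block is positive semidefinite with trace $\kappa^{-2}$. Its largest eigenvalue is thus $1-\kappa^{-2}$. The $v^i$ are unit vectors, so for every $x$,

$$
\max_i\operatorname{dist}(x,X_i)^2\ge\sum_ip_i\big(\|x\|^2-\langle x,v^i\rangle^2\big)\ge\|x\|^2/\kappa^2.
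$$

This proves the first three claims.

On the ball $\|w\|\le1/\kappa$, the gradient of $\sqrt{1-\|w\|^2}$ has squared norm at most $1/(\kappa^2-1)$. Hence $\|v^i-v^j\|^2\le\|y^i-y^j\|^2/(\kappa^2-1)$, that is,

$$
\langle v^i,v^j\rangle\ge1-\eta,\qquad\eta=\frac{\|y^i-y^j\|^2}{2(\kappa^2-1)}\le\frac2{\kappa^2-1}<1.
$$

Now (15) follows from $1-\eta\ge\exp(-\eta/(1-\eta))$.

Finally, write $x^i(k)=\rho_i(k)v^i$. Then (1) reads $\rho_i(k+1)=\sum_ja^i_j(k)\langle v^i,v^j\rangle\rho_j(k)$, with $\rho_i(0)=1$. All inner products are positive, and iterating gives (16). ■

We can now prove the main result.

*Theorem 5:* Let Assumption 1 hold and let $\kappa\ge2$.

1) There are sets and initial states in $\mathbb R^{m+1}$, satisfying Assumption 2 and $R(0)=1$, such that for all admissible weights and all $i,k$,
$$
R(k)^2\ge\operatorname{dist}(x^i(k),X)^2\ge\exp\Big(-\frac{k+D}{(\kappa^2-3)\Lambda}\Big).\tag{17}
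$$
2) We have $(\kappa^2-3)\Lambda\le\tau^*(G,\kappa)\le\tau_1$, and hence
$$
\lim_{\kappa\to\infty}\frac{\tau^*(G,\kappa)}{\kappa^2}=\Lambda(G).
$$
The offset minimax rule attains this limit. If $G$ is undirected, so does the plain minimax rule.
3) Any admissible weights that are prescribed independently of the sets and the initial states, whether constant or time-varying, have worst-case time constant at least $m(\kappa^2-2)/8$.

*Proof:* For part 1), apply Lemma 7 to a configuration in $\mathbb R^m$ attaining $\Lambda$, normalized as in that lemma. Then $\operatorname{cyc}(y)=1/\Lambda$. A walk of length $k$ can be closed by at most $D$ further edges, so the sum of its squared edge lengths is at most $(k+D)/\Lambda$. By (15), every product occurring in (16) is at least $\exp(-(k+D)/(2(\kappa^2-3)\Lambda))$. This gives (17), however the weights were selected.

Part 2) follows from part 1) and Theorems 2 and 3.

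For part 3), fix $l\in V$ and apply Lemma 7 to the scalar configuration with $y^l=1$ and $y^i=-1$ for $i\ne l$. A factor in (16) equals $1-2/\kappa^2$ if the step enters or leaves $l$, and equals one otherwise. Let $n_l$ count the steps of the first kind for the walk with $i_k=1$.

The weights are prescribed, so the law of this walk does not depend on $l$. Since $\sum_ln_l\le2k$, some $l$ has $\mathbb E\,n_l\le2k/m$. For that $l$, Jensen's inequality gives

$$
R(k)^2\ge(1-2/\kappa^2)^{4k/m}\ge\exp\Big(-\frac{8k}{m(\kappa^2-2)}\Big).
$$

One value of $l$ serves for infinitely many $k$, which proves the claim. ■

The first bound in (9) is also optimal up to a constant. Let $G$ be undirected, fix $k\ge D^2$, and take $\kappa^2=4+k/\Lambda\le8k/D^2$. Since $D\le4\Lambda$, (17) gives $\operatorname{dist}(x^i(k),X)\ge\exp(-2)$. On this instance, all admissible weights therefore leave

$$
\max_j\operatorname{dist}(x^i(k),X_j)\ge\frac{\exp(-2)}{\kappa}\ge\frac{D}{21\sqrt k}.
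$$

Theorem 5 concerns iterations of the form (1). It does not restrict methods that use momentum or relay messages. For example, agents that know $D$ can work in phases of $D$ rounds and flood the projection onto the most distant set, which gives time constant $O(\kappa^2D)$.

## V. Application to Linear Equations With Nonnegativity Constraints

As in [6], consider a feasible system $Bx=c$, $x\ge0$, with nonzero rows $b_i$, and let $X_i=\{x\mid b_ix=c_i,\ x\ge0\}$. By Hoffman's theorem [13], there is a constant $H\ge1$ such that $\operatorname{dist}(y,X)$ is at most $H$ times the largest distance from $y$ to one of the hyperplanes $b_ix=c_i$ or half-spaces $x_l\ge0$. Each of these contains some $X_i$, so Assumption 2 holds with $\kappa=H$.

The step (3) is the convex quadratic program

$$
\begin{aligned}
\text{minimize}\quad&\|y\|^2+t\\
\text{subject to}\quad&t\ge\|x^j(k)\|^2+g_j(k)-2\langle y,x^j(k)\rangle\quad(j\in N_i),\\
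&b_iy=c_i,\quad y\ge0,
\end{aligned}
$$

and (2) is the case $g_j=0$. On an undirected graph satisfying Assumption 1, rule (2) gives $R(k)\le\varepsilon R(0)$ as soon as

$$
k\ge82H^2D^2\big(1+2\log(1/\varepsilon)\big).
$$

The numbers of equations and unknowns enter only through $H$ and $D$.

If an agent can access $X_i$ only through its projection, the following variant applies, for arbitrary closed convex sets. Attach to each vertex $i$ a new vertex $i'$, joined to $i$ in both directions and simulated by the same agent. Give $X_i$ to $i'$ and $\mathbb R^n$ to $i$, and start both at $x^i(0)$. Running (2) or (3) on the enlarged graph $G'$ requires one projection at $i'$ and one minimax problem without constraint sets at $i$. The messages between agents keep their size, and $\kappa$ and $R(0)$ are unchanged.

The graph $G'$ satisfies Assumption 1, is undirected if $G$ is, and has $D$ and $r$ larger by at most two. A configuration on $G'$ with $\operatorname{cyc}\le1$ has radius at most $\sqrt{\Lambda(G)}$ on the old vertices, and each $i'$ is within distance one of $i$. Therefore

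$$
\Lambda(G')\le\big(\sqrt{\Lambda(G)}+1\big)^2\le9\Lambda(G).
$$

Thus the bounds of Theorems 2 and 3 hold, up to absolute constant factors, with a single projection per agent and iteration.

## VI. Conclusion

For every fixed strongly connected aperiodic graph, we have shown that the best worst-case time constant of the projected consensus algorithm is asymptotic to $\kappa^2\Lambda(G)$ as $\kappa\to\infty$, and that a local minimax rule attains it. Prescribed weights necessarily pay a factor proportional to the number of agents, whereas $\Lambda(G)\le D^2/2$. Since $\Lambda(G)$ does not depend on self-loops, adding them to an aperiodic graph cannot improve the leading term of the optimal rate. Two questions remain open: whether the term $r^2$ in Theorem 3 can be reduced for moderate $\kappa$, and whether some local rule attains the optimum on all such directed graphs without an extra scalar.
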